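# THE PRICE OF VERTEX ASSIGNMENTS IN VEHICLE SHARING RELOCATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Quilliot, Deleplanque, Sarbinowski and Wagler proposed to solve non preemptive vehicle sharing relocation by searching for a cost vector whose min-cost assignment of excess to deficit stations can be routed cheaply. They conjectured that nothing is lost in this way. An assignment which is the unique optimum for its cost vector, or which is returned as a basic solution, is a vertex of a transportation polytope. We disprove the conjecture for such assignments and determine the order of the loss. With integer travel times and makespan $T$, the best vertex costs $\Theta(\log T)$ times the optimum in the worst case. The factor is $\Theta(\log T/\log\log T)$ when times and costs are symmetric and vehicle riding time is not charged. Both results hold for every carrier capacity. Without a makespan the factor is at most 5; for unit capacity its supremum is then exactly 2, and at least 3/2 in the Euclidean plane.

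**Keywords:** vehicle sharing, network flow, worst-case analysis.

## 1 INTRODUCTION

In a one-way *vehicle sharing* system, users leave bicycles or cars where their trips end, so some stations fill up while others run empty. *Carriers* based at a depot restore the balance. Planning their work is the static *Vehicle Sharing Relocation* problem (VSR) [2, 5, 11]. It involves two decisions:

- an *assignment*, which says how many vehicles go from each excess station to each deficit station;
- a *routing*, which performs these transfers within the capacity $CAP$ of the carriers and a time limit $T$, the *makespan*.

Quilliot, Deleplanque, Sarbinowski and Wagler [11] take the assignment as the master object. They compute it as a min-cost assignment for a cost vector $U$, solve the resulting pickup and delivery problem, and update $U$. When $U$ is the distance matrix, there is no makespan and only tour length counts, their Theorem 6 states a ratio of $1+CAP$. In their Section 4.1 they conjecture that a suitable $U$ always leads to an optimal solution, and they reformulate VSR as a search over $U$.

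The conjecture needs a convention about ties, since $U=0$ makes every assignment optimal and leaves the original problem to be solved. If $U$ determines the assignment, or if the solver returns a basic solution, then the reachable assignments are exactly the *vertices* of the transportation polytope. We study the conjecture in this form. Let $VERT$ be the cost obtained with the best vertex and an optimal routing, and let $OPT$ be the true optimum. We prove the following.

- With integer times, the worst case of $VERT/OPT$ is $\Theta(\log T)$. The upper bound holds in the full non preemptive model of [11], with asymmetric matrices and all three cost criteria.
- With integer times, symmetric times and costs, and no charge for vehicle riding time, it is $\Theta(\log T/\log\log T)$.
- Without a makespan, $VERT\le 5\,OPT$ for every capacity. For $CAP=1$ the supremum of the ratio is 2, and it is at least 3/2 in the Euclidean plane.

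The first two lower bounds hold for every capacity, and they are of order $\sqrt n$ on instances with $n$ stations. They also withstand ties. If the optimal face for $U$ has dimension $q$, choosing its best assignment weakens them by a factor of at most $q+1$.

Earlier guarantees concern algorithms which are free to use any assignment. For symmetric distances, one carrier and no makespan, VSR is the $k$-delivery TSP, for which ratios 9.5, about 5, and 3.25 have been obtained [3, 4, 8]. They do not bound $VERT$, because an assignment between unit copies of the stations need not be a vertex once the copies are merged. The closest analogue we know is the logarithmic loss in congestion caused by making a flow confluent [6].

Our upper bounds borrow three ideas. One is the bundling of intervals from [1, 9]. Another is the use of slack scales and of *regret* in distance constrained routing [10, 7], where Friggstad and Swamy [7] obtain an $O(\log T/\log\log T)$ approximation by cutting paths according to their regret. The last is the reversal of a tour with complemented loads, used for instance in [8].

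Section 2 sets up the model, and Section 3 builds the examples. Section 4 shows how to reroute carriers when the assignment is replaced by a random vertex. Section 5 restores the makespan and obtains the matching upper bounds.

## 2 THE VSR MODEL AND ITS ASSIGNMENT REFORMULATION

### 2.1 Non Preemptive VSR Model

**VSR instances.** We are given a depot $o$ and $n$ stations. Station $x$ has a nonzero integer $v(x)$, and $\sum_x v(x)=0$. It is an *excess* station if $v(x)>0$ and a *deficit* station otherwise. Carriers have capacity $k=CAP$, and the makespan $T$ may be infinite. The time matrix $d$ and the cost matrix $c$ are nonnegative, vanish on the diagonal and satisfy the triangle inequality. They need not be symmetric. Three coefficients $\alpha,\beta,\delta\ge0$ weight the criteria. Waiting and neutral stations play no role here [11, Remark 1].

A *tour* $\Gamma$ is a route $(o,x_1,\dots,x_p,o)$, in which stations may repeat, together with loading operations. The carrier starts and ends empty, loads only at excess stations, unloads only at deficit stations, and never holds more than $k$ vehicles. Each step of the route is a *move*. The *inner path* is $(x_1,\dots,x_p)$, and its moves are the *inner moves*. The *ride* of a vehicle is the subpath during which it is on board.

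A tour is *feasible* if $d(\Gamma)\le T$. Its *weight* is $w(\Gamma)=\alpha+\beta\,c(\Gamma)$. A *plan* is a collection of tours whose net loading at every station $x$ is $v(x)$. A *solution* is a plan whose tours are all feasible.

**Non Preemptive VSR Model:** {*Find a solution $\Sigma$ which minimizes $w(\Sigma)+\delta\,Ride(\Sigma)$, where $w(\Sigma)$ is the total weight of its tours and $Ride(\Sigma)$ is the total $d$-length of its rides.*}

We assume that a solution exists and denote the optimal value by $OPT$.

### 2.2 Vertex Assignments

The *assignment* $Q$ of a plan records the number $Q_{x,y}$ of rides from $x$ to $y$. It belongs to the transportation polytope

$$\mathcal P=\Big\{Q\ge0:\ \sum_y Q_{x,y}=v(x)\ \ (x\text{ excess}),\quad \sum_x Q_{x,y}=-v(y)\ \ (y\text{ deficit})\Big\}.$$

Let $PDP(Q)$ be the least cost of a solution with assignment $Q$, or $+\infty$ if there is none. This is the value of the load-split pickup and delivery instance which [11] associates with $Q$.

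The vertices of $\mathcal P$ are integral. A unique minimizer of $U\cdot Q$ over $\mathcal P$ is a vertex. Conversely, a vertex is the unique minimizer for the vector $U$ equal to 0 on its support and to 1 elsewhere. The search over $U$ therefore becomes:

**Vertex Reformulation:** {*Compute $VERT=\min\{PDP(Q): Q\text{ is a vertex of }\mathcal P\}$.*}

We use three further classical facts [12]:

- The vertices of the polytope of doubly stochastic matrices are the permutation matrices (Birkhoff).
- A point of a $q$-dimensional polytope is a convex combination of at most $q+1$ vertices (Carathéodory).
- A circulation $g$ is a convex combination of integral circulations lying between $\lfloor g\rfloor$ and $\lceil g\rceil$.

## 3 LOWER BOUNDS

### 3.1 Relay Instances

A *relay instance* has an integer $S\ge 1$ and a set of *locations*, two of which are called $s$ and $t$. Location $s$ holds one station, with $v=S$, and location $t$ holds one station, with $v=-S$. Every other location is a *relay* and holds two stations, with $v=S$ and $v=-S$. The distance between two stations is the distance between their locations. In particular, transfers inside a relay take no time.

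**Lemma 1.** *In a relay instance, a vertex of $\mathcal P$ sends all $S$ vehicles of each location $u\ne t$ to a single location $\pi(u)\neq s$, and $\pi$ is injective. The sequence $s,\pi(s),\pi^2(s),\dots$ consists of distinct locations and ends at $t$.*

**Proof.** The polytope $\mathcal P/S$ consists of the doubly stochastic matrices, so Birkhoff's theorem gives the first claim. The sequence cannot repeat, because $\pi$ is injective and never takes the value $s$. It must therefore reach $t$. □

We call this sequence the *chain* of the vertex, and its consecutive pairs *hops*.

### 3.2 Wall Instances

Fix $m\ge2$ and any capacity $k$. The locations are the pairs $(j,h)$, with *rail* $j\in\{1,\dots,m\}$ and *height* $h\in\{1,\dots,2m\}$. Given an integer $M\ge3$, we build the following network (see Fig. 1):

- a *rail edge* of length $M^{h+1}-M^h$ joins $(j,h)$ and $(j,h+1)$;
- a two-way *link* joins $(j,h)$ and $(j+1,h)$ whenever $j<m$ and $h\equiv j \pmod 2$;
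- a two-way *depot edge* of length $T/2-M^h$ joins $o$ and $(j,h)$, where $T=6M^{2m}$.

Odd rails are oriented downward and even rails upward. Following this orientation, we call the locations of a rail alternately *entries* and *exits*, starting with an entry. The links then join the $m$ exits of rail $j$ to the $m$ entries of rail $j+1$. Let $s$ be the first entry of rail 1, and let $t$ be the last exit of rail $m$.

```
h=6    s     *-----*
       |     |     |
h=5    *-----*     *
       |     |     |
h=4    *     *-----*
       |     |     |
h=3    *-----*     *
       |     |     |
h=2    *     *-----*
       |     |     |
h=1    *-----*     t
      down   up   down
```

**Figure 1** – The wall for $m=3$, without the depot.

We use two versions of this relay instance.

| | $M$ | rail edges | length of a link at height $h$ | $S$ |
|---|---|---|---|---|
| *Directed wall* | $3$ | one-way, along the orientation | $0$ | $km$ |
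| *Symmetric wall* | $3m$ | two-way | $M^h/m=3M^{h-1}$ | $km^2$ |

In both, $d=c$ is the shortest path distance, which is integral, and $n<4m^2$. We set $\alpha=1$ and $\beta=\delta=0$, so the cost is the number of carriers.

**Explanation.** A good solution splits the stream from $s$ to $t$ into $m$ thin streams at different heights. A carrier running along a rail advances all of them. A vertex imposes a single thick stream, and the makespan prevents any carrier from following it across more than four rails.

**Theorem 1.** *In both walls, every integral assignment $Q$ lying on a face of $\mathcal P$ of dimension at most $q$ satisfies*
$$PDP(Q)\ \ge\ \frac{m}{32(q+1)}\,OPT.$$
*In particular, $VERT/OPT\ge m/32>\sqrt n/64$.*

**Proof.** We first show that $OPT\le4S/k$. Send $S/m$ vehicles:

- from $s$ to each exit of rail 1;
- across each link, from the exit to the entry;
- from each entry of rails $2,\dots,m-1$ to the exit which follows it;
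- from each entry of rail $m$ to $t$.

Every relay receives as many vehicles as it sends away. Its remaining vehicles are transferred inside the relay.

A tour which runs once along a whole rail has length at most $T-2M$, so it is feasible. Since $k$ divides $S/m$, rails 1 and $m$ can each be served by $S/k$ such tours, and every other rail by $S/(km)$ of them. One more tour per rail performs all transfers which take no time. In the directed wall these include the transfers across links. The total there is $2m+(m-2)+m\le4m=4S/k$.

In the symmetric wall, each of the $m(m-1)$ links receives its own carrier. At height $h$, this carrier makes $m$ loaded crossings and $m-1$ empty ones, in a tour of length at most
$$T-2M^h+(2m-1)M^h/m<T.$$
The total is $2m^2+m(m-2)+m+m(m-1)\le4m^2=4S/k$.

We next describe the feasible tours. A *site* is either the pair of ends of a link or a single location which has no link. The sites partition the locations, and both $\{s\}$ and $\{t\}$ are sites. We view a tour as a closed walk in the network by expanding each move into a shortest path.

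**Lemma 2.** *The walk of a feasible tour meets the depot only at its ends, and it meets at most four rails. If locations $u,u'$ lie in different sites, the tour carries at most $2k$ vehicles from $u$ to $u'$.*

**Proof.** A depot edge has length at least $T/3$, so the walk uses only two of them. Let $h_1,h_2$ be the heights of their ends in the wall. The rest of the walk has length at most $M^{h_1}+M^{h_2}$.

Split this part at a location of minimum height $h_0$. Let $B$ be the total length of its upward steps before the split and its downward steps after the split. Its rail edges have total length $M^{h_1}+M^{h_2}-2M^{h_0}+2B$. If $L$ is the total length of its link steps, we obtain
$$L+2B\le2M^{h_0}.\tag{E1}$$
Every rail edge of the walk has length at least $(M-1)M^{h_0}\ge2M^{h_0}$, so $B=0$. The height is therefore nonincreasing and then nondecreasing.

Call a maximal portion of the walk at constant height a *stay*. Each stay is contained in one site. There are at most two stays at each height, and exactly one at height $h_0$. A vehicle carried from $u$ to $u'$ is on board at the beginning of a stay in the site of $u'$. This gives the bound $2k$.

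In the directed wall, downward steps use odd rails, and a site meets at most one odd rail. Hence all downward steps use the same rail. Likewise, all upward steps use the same even rail. If both kinds occur, these two rails are adjacent, because both meet the site of the lowest stay. Every site visited meets one of these rails, unless the walk consists of a single stay. So at most four rails are met.

In the symmetric wall, a link above height $h_0$ has length at least $3M^{h_0}$, and (E1) excludes it. The walk changes rails only during its lowest stay, so it meets at most two rails. □

We now complete the proof of Theorem 1. By Carathéodory's theorem, $Q\ge V/(q+1)$ for some vertex $V$. Thus $Q$ sends at least $S/(q+1)$ vehicles along every hop of the chain of $V$.

For each rail $j$, we select a hop whose ends lie in different sites and whose vehicles can only be carried by tours meeting rail $j$.

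- Suppose that the chain contains a location $u$ of rail $j$. If $u$ is $s$ or $t$, select the hop at $u$. Otherwise $u$ has two distinct neighbors in the chain, and at most one of them is in the site of $u$. Select a hop between $u$ and a neighbor outside this site.
- Suppose that the chain avoids rail $j$. Select a hop from a rail of index below $j$ to a rail of index above $j$. Its ends are in different sites, and any walk between them which avoids the depot crosses rail $j$.

By Lemma 2, at least $S/(2k(q+1))$ tours meet each rail, and each tour meets at most four rails. Hence
$$PDP(Q)\ge \frac{mS}{8k(q+1)}\ge\frac{m}{32(q+1)}\,OPT.\qquad\square$$

**Remark 1.** Every feasible tour of a wall has length between $2T/3$ and $T$. The theorem therefore also holds for the total tour length ($\alpha=\delta=0$, $\beta=1$), with 48 in place of 32.

**Remark 2.** Zero distances are not essential to Theorem 1. Choose an integer $H=O(m^3)$ larger than the number of moves of any tour in the good solution above. Replace $d(x,y)$ by $Hd(x,y)+1$ for $x\ne y$, and replace $T$ by $HT+H-1$. The good solution remains feasible, and no infeasible tour becomes feasible.

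**Remark 3.** The VSR-MCA algorithm of [11] ends by reoptimizing the loads on the routes it has found. Theorem 1 concerns the reformulation which drives its main loop. We make no claim about that final step.

### 3.3 Instances Without a Makespan

The vertex form of the conjecture also fails under the hypotheses of Theorem 6 of [11], even with Euclidean distances.

**Theorem 2.** *Let $T=\infty$, $k=1$, $c=d$, $\beta=1$ and $\alpha=\delta=0$. The supremum of $VERT/OPT$ is at least $3/2$ in the Euclidean plane, and at least $2$ for asymmetric distances.*

**Proof.** Consider a relay instance with $\nu$ relays, in which the depot is at $s$ and distinct locations are at distance at least 1. Fix a vertex, and put $\Delta=\sum_{u\ne t} d(u,\pi(u))$. Lemma 1 gives $\Delta\ge d(s,t)$.

Since $k=1$, we may shortcut every ride to a single move. The loaded moves then have total length $S\Delta$. Every relay must be entered from another location. At most $\Delta$ relays are entered by loaded moves, and each of the others needs an empty move of length at least 1. The cost is thus at least $S\Delta+\nu-\Delta$, and so
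$$VERT\ge(S-1)\,d(s,t)+\nu.\tag{E2}$$

When the assignment is free, a carrier can serve a relay completely at no cost and leave it with the load it had on arrival. If it arrives loaded, it unloads, makes $S-1$ internal transfers, and takes the last vehicle. If it arrives empty, it makes $S$ internal transfers.

In the plane, take $s=(0,0)$, $t=(N,0)$, and relays at the points of $\{1,\dots,N\}\times\{1,\dots,2S\}$. One carrier runs through the $2S$ rows, going alternately loaded from $s$ to $t$ and empty from $t$ to $s$. Thus $OPT\le2S(N+4S)$, while (E2) gives $VERT\ge(3S-1)N$.

For the asymmetric case, join $s$ to $t$ by $S$ internally disjoint directed paths of $N$ unit arcs, and add a unit arc from $t$ to $s$. The inner nodes of the paths are the relays. Running each path once gives $OPT\le S(N+1)$, while (E2) gives $VERT\ge(S-1)N+S(N-1)$.

In both cases, let $N$ and then $S$ tend to infinity. □

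## 4 A NETWORK FLOW REROUTING SCHEME

We now replace the assignment of a given plan by a random vertex, ignoring the makespan. Some moves become heavily overloaded. However, the change in the vehicle flow is a circulation, so the carriers can be made to follow it.

### 4.1 Bundling the Rides

The next lemma is a form of the interval bundling of [1, 9]. We include a proof.

**Lemma 3.** *Consider a multiset of rides along one inner path, of which $f(e)$ contain the move $e$. They can be partitioned into groups, called trips, such that:*

- *the rides of a trip cover a subpath, and at most $k$ of them contain any given move;*
- *each move $e$ is covered by at most $2\lceil f(e)/k\rceil$ trips.*

**Proof.** Repeatedly remove a *layer*, that is, an inclusion-minimal family which covers the same moves as all the remaining rides. Sort a layer by starting position. By minimality, two of its rides can share a move only if they are consecutive. So its odd-numbered rides are move-disjoint, and so are its even-numbered rides.

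If a layer covers $e$, then so do all earlier layers. Hence only the first $f(e)$ layers can cover $e$. Group the layers into consecutive batches of $k$. In each batch, put the odd-numbered rides in one bundle and the even-numbered rides in another. A bundle has load at most $k$ on every move, and at most $2\lceil f(e)/k\rceil$ bundles cover $e$. The trips are the connected pieces of the bundles. □

### 4.2 Rerouting the Carriers

Let $\omega(x)$ be the weight of the route $(o,x,o)$. The triangle inequality gives
$$\omega(x)\le w(\Gamma)\quad\text{for every tour }\Gamma\text{ which visits }x.\tag{E3}$$

We consider plans whose tours are divided into *main* tours and *light* tours. A light tour must carry at most $k$ vehicles in total. Light tours will only be needed in Section 5.3. Different occurrences of a move are regarded as distinct arcs.

**Lemma 4.** *Let $\Sigma$ be a plan whose main and light tours have total weights $W_1$ and $W_2$. There is a random plan $\Sigma'$, whose assignment is always a vertex, with the following properties.*

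*(a) $\mathbb E\,w(\Sigma')\le5W_1+6W_2$ and $\mathbb E\,Ride(\Sigma')=Ride(\Sigma)$.*

*(b) Each tour of $\Sigma'$ either follows the route of a light tour, or has an inner path which is a concatenation of blocks. A block is a subpath of the inner path of a main tour, and the carrier is empty between blocks.*

*(c) Each inner move of a main tour belongs to 5 blocks in expectation.*

**Proof.**

*Step 1: New rides.* Write the assignment $Q^*$ of $\Sigma$ as the mean of a random vertex $Q$. Then $Q_{x,y}>0$ implies $Q^*_{x,y}>0$. Give each of the $Q_{x,y}$ new vehicles a copy of a ride chosen uniformly among the $Q^*_{x,y}$ old rides from $x$ to $y$. Every old ride is copied once in expectation. The new vehicles will follow exactly these rides, which proves the claim about $Ride$.

A light tour which receives $N$ new rides is run $\lceil N/k\rceil$ times. Since $\mathbb EN\le k$, these runs have expected total weight at most $2W_2$.

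*Step 2: A carrier circulation.* Consider the network formed by the moves of the main tours and by auxiliary arcs $(o,x)$ and $(x,o)$ for every station $x$. An arc $e$ has weight $\beta c(e)$, plus $\alpha$ if it leaves the depot. Define the following arc vectors:

- $\chi$ equals 1 on the moves of the main tours and 0 on the auxiliary arcs;
- $f^*$ and $f$ count the old and the new rides on the moves of the main tours;
- $\varphi$ uses only auxiliary arcs. It sends one unit along $(x,o,y)$ for each new light ride from $x$ to $y$, and one unit along $(y,o,x)$ for each old light ride from $x$ to $y$.

The old rides and the new rides both have net outflow $v(x)$ at every station $x$. So $f-f^*+\varphi$ is a circulation, and so is
$$g=\chi+(f-f^*+\varphi)/k .$$
Since $f^*\le k\chi$, we have $g\ge f/k\ge0$. On the moves of the main tours, $\mathbb E g=1$.

The expected weight of $\varphi$ is the sum of $\omega(x)+\omega(y)$ over the old light rides from $x$ to $y$. By (E3), this is at most $2kW_2$.

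*Step 3: New tours.* Round $2(\chi+g)$ to a random integral circulation $F\ge\lfloor2(\chi+g)\rfloor$ with the same conditional mean. Apply Lemma 3 to the new rides of each main tour. The number of trips covering a move $e$ is an integer not exceeding $2(1+g(e))$, so it is at most $F(e)$.

Take $F(e)$ copies of each arc $e$. For each trip, replace one copy of each of its moves by a single arc from its first station to its last. Then add one more copy of every main route. In the resulting multigraph, every node has equal indegree and outdegree. Every arc is connected to the depot, either through the added routes or because it is auxiliary. Hence there is an Euler circuit.

Cut this circuit at each passage through the depot. The resulting tours perform the trips and are empty on the other arcs. Their blocks are the trips and the remaining single inner moves.

Each move of a main tour is used $4+1=5$ times in expectation. The auxiliary arcs have expected weight at most $4W_2$. Together with Step 1, this proves the lemma. □

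**Theorem 3.** *If $T=\infty$, then $VERT\le5\,OPT$. If moreover $k=1$, then $VERT\le2\,OPT$, and the constant 2 is best possible.*

**Proof.** Apply Lemma 4 to an optimal solution, with all tours main. Every plan is a solution, and some outcome costs no more than the expectation.

If $k=1$, make each ride a trip by itself. The circulation $g$ is integral and satisfies $g\ge f$, so we may take $F=g$ in Step 3. Each move is then used twice in expectation. Tightness follows from Theorem 2. □

## 5 UPPER BOUNDS UNDER A MAKESPAN

In this section $d$ and $T$ are integral.

### 5.1 Cutting the Tours

Define the *slack* of a station by
$$\sigma(x)=T+1-d(o,x)-d(x,o).$$
Since a solution exists, $1\le\sigma(x)\le T+1$. For $e=(x,y)$, define the forward and backward *regrets* (compare [7]):
$$r(e)=d(o,x)+d(x,y)-d(o,y),\qquad r'(e)=d(x,y)+d(y,o)-d(x,o).$$
Both are nonnegative, and
$$\sigma(y)-\sigma(x)=r(e)-r'(e).\tag{E4}$$

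Functions of moves are extended to walks by summation. Split the inner path of a tour at a visit to $x$, into a prefix $P'$ and a suffix $P''$. The tour has length $r(P')+d(o,x)+d(x,o)+r'(P'')$. By integrality, it is feasible if and only if
$$r(P')+r'(P'')<\sigma(x).\tag{E5}$$

Given a solution with main and light tours, a *gauge of size $L$* is a nonnegative function $\lambda$ on the inner moves of the main tours such that:

- **(G1)** if a walk $P$ made of such moves ends at $z$ and has $\lambda(P)\le1/2$, then $r(P)<\sigma(z)$;
- **(G2)** the inner path of every main tour has $\lambda$-length at most $L$.

The walk in (G1) may mix moves of different tours.

**Lemma 5.** *If a solution $\Sigma$ has a gauge of size $L$, then*
$$VERT\le(6+20L)\,w(\Sigma)+\delta\,Ride(\Sigma).$$

**Proof.** Take the plan of Lemma 4. Its copies of light routes are feasible, and so are its routes of the form $(o,x,o)$.

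For each other tour, lay out its blocks $b$ as consecutive half-open intervals of lengths $\lambda(b)$. Place a grid of spacing $1/2$ with a uniformly random shift, and mark the blocks which contain a grid point. Block $b$ is marked with probability at most $2\lambda(b)$. Cut the tour before and after each marked block, and join both ends of every piece to the depot. The carrier is empty at the cuts, so no ride changes.

A marked block is a subpath of a feasible tour, so it gives a feasible tour by the triangle inequality. A run of unmarked blocks has $\lambda$-length at most $1/2$, so it gives a feasible tour by (G1) and (E5).

A cut at $x$ adds weight $\omega(x)$. By (E3), a marked block taken from the main tour $\Gamma$ adds at most $2w(\Gamma)$. By Lemma 4(c) and (G2), the expected number of such blocks is at most $2\cdot5L$. The expected added weight is therefore at most $20L\,w(\Sigma)$, and Lemma 4(a) completes the proof. □

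### 5.2 The General Case

**Theorem 4.** *For integral $d$ and $T$, and arbitrary $k,c,\alpha,\beta,\delta$,*
$$VERT\le\big(6+40\log_2(T+1)\big)\,OPT.$$

**Proof.** Take an optimal solution, with all tours main. For an inner move $e=(x,y)$, put
$$\lambda(e)=\min\Big\{1,\ \frac{r(e)+r'(e)}{\min(\sigma(x),\sigma(y))}\Big\}.$$
By Lemma 5, it suffices to show that this is a gauge of size $2\log_2(T+1)$.

Let $P$ end at $z$, with $\lambda(P)\le1/2$. The truncation at 1 is inactive on $P$. By (E4), each move $e=(x,y)$ of $P$ satisfies $|\ln\sigma(y)-\ln\sigma(x)|\le\lambda(e)$. All slacks on $P$ are thus at most $\exp(1/2)\,\sigma(z)$. Hence $r(P)\le\frac12\exp(1/2)\,\sigma(z)<\sigma(z)$, which is (G1).

Now let $(x_1,\dots,x_p)$ be the inner path of a main tour, and put
$$a_i=1+r(x_1,\dots,x_i),\qquad b_i=1+r'(x_i,\dots,x_p).$$
The sequence $a_i$ is nondecreasing and the sequence $b_i$ is nonincreasing. By (E5), both $a_i$ and $b_i$ lie in $[1,\sigma(x_i)]$. So the slacks of $x_i$ and $x_{i+1}$ are both at least $\max(a_i,b_{i+1})$. Since $\min(1,u)\le\log_2(1+u)$ for $u\ge0$,
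$$\lambda(x_i,x_{i+1})\le\min\Big\{1,\frac{a_{i+1}-a_i}{a_i}\Big\}+\min\Big\{1,\frac{b_i-b_{i+1}}{b_{i+1}}\Big\}\le\log_2\frac{a_{i+1}}{a_i}+\log_2\frac{b_i}{b_{i+1}}.$$
The sum over $i$ telescopes to at most $2\log_2(T+1)$, which is (G2). □

### 5.3 The Symmetric Case

The directed wall alternates rails which lead away from the depot with rails which lead toward it. With symmetric matrices we can remove this alternation before rerouting.

**Theorem 5.** *If $d$ and $T$ are integral, $d$ and $c$ are symmetric, and $\delta=0$, then*
$$VERT\le O(\log T/\log\log T)\cdot OPT$$
*as $T\to\infty$, with an absolute implied constant.*

**Proof.** Call a tour *outbound* if its inner path $P$ satisfies $r(P)<\sigma(x)$ for every station $x$ on $P$. By (E5), an outbound tour is feasible.

**Lemma 6.** *If $d$ and $c$ are symmetric, a feasible tour $\Gamma$ can be replaced by two outbound tours and two feasible light tours, each of weight at most $w(\Gamma)$, without changing the total loading at any station.*

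**Proof.** Split the inner path into $P'$ and $P''$ at a visit of minimum slack. By symmetry, the reverse of $P''$ has forward regret $r'(P'')$. So (E5) shows that $P'$ and the reverse of $P''$ are inner paths of outbound tours. Both tours have weight at most $w(\Gamma)$.

The first of them serves the rides contained in $P'$. At most $k$ rides are contained in neither $P'$ nor $P''$, and a light copy of $\Gamma$ serves them.

Let $N$ be the number of rides contained in $P''$. List their unit loadings $\ell_1,\dots,\ell_N$ and their unit unloadings $u_1,\dots,u_N$ in chronological order. The number of these vehicles on board stays between 0 and $k$. Hence $\ell_i$ precedes $u_i$, and $u_i$ precedes $\ell_{i+k}$ when the latter exists. Put $N'=\max(N-k,0)$.

For $i\le N'$, carry a vehicle from the place of $\ell_{i+k}$ to the place of $u_i$, along the reverse of $P''$. Consider a move of $P''$ which is preceded by $A$ of the loadings and $B\le A$ of the unloadings. Its reverse carries only indices with $A-k<i\le B$, so its load is at most $k$.

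Finally, for $i\le N-N'$, carry a vehicle from $\ell_i$ to $u_{N'+i}$ in the original direction. There are at most $k$ such vehicles, so a second light copy of $\Gamma$ serves them. □

Apply Lemma 6 to every tour of an optimal solution, and take the outbound tours as main tours. This gives a solution $\Sigma$ with $w(\Sigma)\le4\,OPT$. Riding times may have increased, which is why we assume $\delta=0$.

Let $\sigma_\Gamma$ be the minimum slack on a main tour $\Gamma$, and fix $\Lambda>1$. For an inner move $e=(x,y)$ of $\Gamma$, put
$$\mu(e)=\frac{r(e)}{\sigma_\Gamma},\qquad D(e)=\max\Big\{0,\ln\frac{\sigma(x)}{\sigma(y)}\Big\},\qquad\lambda(e)=\Lambda\,\mu(e)+\frac{D(e)}{\ln\Lambda}.$$

Let $P$ end at $z$, with $\lambda(P)\le1/2$. Then $D(P)\le\frac12\ln\Lambda$, so all slacks on $P$ are at most $\sqrt\Lambda\,\sigma(z)$. Each move $e=(x,y)$ has $r(e)\le\mu(e)\sigma(x)$, and $\mu(P)\le1/(2\Lambda)$. Hence $r(P)\le\sigma(z)/(2\sqrt\Lambda)$, which gives (G1).

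The inner path of a main tour has $\mu$-length below 1, because the tour is outbound. By (E4), $\ln\sigma$ increases by at most $\mu(e)$ on a move $e$. Its total decrease along this path is therefore at most $1+\ln(T+1)$. So (G2) holds with
$$L=\Lambda+\frac{1+\ln(T+1)}{\ln\Lambda}.$$
Lemma 5 gives $VERT\le4(6+20L)\,OPT$. Choosing $\Lambda=\sqrt{\ln T}$ proves the theorem. □

### 5.4 Tightness

Fix any capacity. Let $\rho(T)$ be the supremum of $VERT/OPT$ over the instances with $OPT>0$, integer times, and an integer makespan at most $T$. Let $\rho_{sym}(T)$ be the same supremum restricted to symmetric $d,c$ and $\delta=0$.

**Theorem 6.** *As $T\to\infty$, with constants independent of the capacity,*
$$\rho(T)=\Theta(\log T),\qquad\rho_{sym}(T)=\Theta(\log T/\log\log T).$$

**Proof.** The upper bounds are Theorems 4 and 5. For the lower bounds, apply Theorem 1 with $q=0$. For the directed wall, take the largest $m$ with $6\cdot9^m\le T$. For the symmetric wall, take the largest $m$ with $6(3m)^{2m}\le T$. □

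## 6 CONCLUSION

The quality of the vertex reformulation depends on the makespan. Without one, some cost vector always gives a solution within a factor 5 of the optimum, whatever the capacity. With one, the loss is unbounded even if the cost vector and the routing are both chosen optimally, and Theorem 6 gives its order for integer times. Our upper bounds are existence results and do not provide an efficient search for the cost vector.

Several questions remain open: the exact dependence on the number of stations, the symmetric case with $\delta>0$, the best constant in Theorem 3 for general capacity, and whether the loss is bounded in the Euclidean plane under a makespan.
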